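\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\aop}{\alpha_{op}}
\newcommand{\DU}{\mathcal{DU}}

\title{Closing the Tour: A Short Proof of the Detour Bounds\\ under Sequential Individual Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared ride is \textit{sequentially individually rational} (SIR) if no pickup makes any passenger worse off, counting both fare and inconvenience. Gopalakrishnan, Mukherjee, and Tulabandhula characterized the routes on which budget-balanced fares can achieve this. For $n$ passengers with a common destination in a metric space, each of whom values a mile of detour at no less than its operating cost, they proved that such a route lengthens a trip by a factor of at most $2\sqrt n$.

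We prove this bound in a few lines by closing the passenger's trip into a tour through the destination. The same inequality covers all detour sensitivities and gives the exact worst case. Moving one point of the extremal instance then proves, and strengthens, their lower bound for the \textit{best} feasible route. In particular, for a common destination and sensitivities equal to the operating cost, the worst case of the best route over all metric spaces is asymptotic to $\sqrt{\pi n}$; the earlier lower bound was logarithmic.
\end{abstract}

\section{Introduction}

Each new passenger in a shared vehicle helps to pay for the ride, and usually makes it longer. \citet{GMT16}, henceforth GMT, proposed that the first effect should make up for the second at every pickup and for every passenger. They call this requirement sequential individual rationality (SIR). Although it is a condition on payments, it restricts the geometry of the route. Their central quantitative result concerns $n$ passengers with a common destination, whose sensitivities to detours are at least the operating cost per unit distance. It says that the \textit{starvation factor}, the ratio of the distance a passenger rides to her direct distance, is at most $2\sqrt n$.

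The proof in GMT keeps track of two quantities. It bounds the accumulated detour by a weighted sum of distances from pickup points to the destination, and controls those distances by a separate recursion. It then expresses the solution of the recursion through a central binomial coefficient, invokes an estimate for that coefficient, and bounds the remaining sum by induction. Very large and very small sensitivities receive proofs of their own.

\textit{The purpose of this paper is to show that one quantity is enough: the length of the passenger's trip, closed into a tour through the destination.}

\subsection{Our Contributions}

Add the passenger's direct distance to the length of her trip as planned after the $j$-th pickup. The result, $T_j$, is the length of a closed tour through the $j$-th pickup point and the destination, so these two points are at most $T_j/2$ apart. In the setting above, SIR limits the $j$-th detour to a $1/j$ fraction of their distance. Hence
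\[
T_j-T_{j-1}\le \frac{T_j}{2j}.
\]
Since $(1-\frac1{2j})^2\ge\frac{j-1}{j}$, the ratio $T_j/\sqrt j$ never increases. The tour starts out at twice the direct distance, and the bound follows. We develop this argument from the definitions, without assuming any result of GMT.

\begin{enumerate}[(a)]
\item In Section~\ref{sec:char}, we rederive the characterization of SIR-feasible routes, for arbitrary destinations (Theorem~\ref{thm:char}, which is Theorem~1 of GMT). We use their cost sharing scheme, written in a closed form that needs no recursion.
\item In Section~\ref{sec:bounds}, for a common destination, the tour argument gives a single upper bound (Theorem~\ref{thm:upper}) that contains Theorems~2--4 of GMT. It is attained for every choice of sensitivities.
\item In the same section, for a common destination and positive sensitivities, we bound the starvation factor of the best feasible route from below, using an instance in the Manhattan plane (Theorem~\ref{thm:lower}). This implies Theorem~5 of GMT. Over general metric spaces, it also closes their gap between $\log n$ and $\sqrt n$ (Corollary~\ref{cor:rates}).
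\end{enumerate}
We do not revisit the results of GMT on fairness or on computational complexity.

\subsection{Related Work}

The model and the questions studied here are due to GMT, as are several ingredients. The product $\prod_j 2j/(2j-1)$ appears in their proof as a bound on the growth of the direct distances; our observation is that it bounds the growth of the whole tour. Example~\ref{eg:line} is their instance on a line, written for general sensitivities. They also proved their lower bound by forcing a unique feasible route, although on a different instance.

Online cost sharing for shared rides was studied earlier by \citet{Furuhata15}. Subsequently, \citet{Biswas17} examined the effect of SIR on profit through simulations, and \citet{GTM18} developed SIR into a framework for quality of service. Our comparisons of proofs, and our theorem numbers, refer to the arXiv version of GMT listed in the references. We are not aware of a simpler proof in the later literature.

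Two of our tools are standard. Charging each arrival the increase in total cost is incremental cost sharing; see, e.g., \citet{Moulin99}. The fact that a tour is at least twice as long as the distance between any two of its points is familiar from the analysis of routing heuristics \citep{RSL77,HR85}.

\section{A Model for Sharing the Cost of a Ride}\label{sec:model}

Passenger $i\in\{1,\ldots,n\}$ travels from $S_i$ to $D_i\neq S_i$ in a metric space, where $AB$ denotes the distance between $A$ and $B$. A route $r$ is a sequence of all the pickup and dropoff points in which each pickup precedes the corresponding dropoff. Unless stated otherwise, passengers are numbered in pickup order.

The \textit{plan at stage $j$} follows $r$ through the $j$-th pickup and then only drops off those on board. Let $d(j)$ be its length and, for $i\le j$, let $d_i(j)$ be the length of its portion from $S_i$ to $D_i$. The vehicle costs $\aop>0$ per unit distance. Passenger $i$ has a \textit{detour sensitivity} $\alpha_i\ge0$, her cost per unit of extra distance.

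A cost sharing scheme assigns a real number $f_i(j)$ to each passenger $i\le j$ at stage $j$, and leaves it unchanged once she has been dropped off. As in GMT, shares are not restricted in sign. The scheme is \textit{budget balanced} if $\sum_{i\le j}f_i(j)=\aop d(j)$ for every $j$. The \textit{disutility} of passenger $i$ is
\begin{equation}\label{eq:du}
\DU_i(j)=
\begin{cases}
\aop S_iD_i, & 0\le j<i,\\
f_i(j)+\alpha_i\big(d_i(j)-S_iD_i\big), & i\le j\le n.
\end{cases}
\end{equation}

\begin{definition}
A scheme is \textit{SIR} if $\DU_i(j)\le\DU_i(j-1)$ for all $1\le i,j\le n$. A route is \textit{SIR-feasible} if it admits a scheme that is both budget balanced and SIR.
\end{definition}

\subsection{Characterizing Feasibility}\label{sec:char}

Let $W(0)=0$, and let
\[
W(j)=\aop d(j)+\sum_{i\le j}\alpha_i\big(d_i(j)-S_iD_i\big)
\]
be the total of the operating and inconvenience costs at stage $j$. Feasibility means that no passenger adds more to this total than the price of her private ride.

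\begin{theorem}[GMT]\label{thm:char}
A route is SIR-feasible if and only if
\begin{equation}\label{eq:char}
W(j)-W(j-1)\le\aop S_jD_j,\qquad 2\le j\le n.
\end{equation}
\end{theorem}

The proof is a telescoping sum (Appendix~\ref{app:char}).

\section{The Single Dropoff Scenario}\label{sec:single}

From now on, all passengers have the same destination $D$, so the plan at stage $j$ is $(S_1,\ldots,S_j,D)$. For $j\ge2$, the $j$-th pickup lengthens the trip of the vehicle, and of everyone already on board, by the \textit{incremental detour}
\[
\delta_j=S_{j-1}S_j+S_jD-S_{j-1}D.
\]
The newcomer has no detour yet, so $W(j)-W(j-1)=(\aop+\sum_{k<j}\alpha_k)\delta_j$. Condition~\eqref{eq:char} therefore reads
\begin{equation}\label{eq:single}
\delta_j\le z_j\,S_jD\quad(2\le j\le n),
\qquad\text{where}\quad
z_j=\frac{\aop}{\aop+\sum_{k<j}\alpha_k}.
\end{equation}
Note that $1=z_1\ge z_2\ge\cdots\ge z_n>0$.

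\subsection{Bounds on the Starvation Factor}\label{sec:bounds}

\begin{definition}
The \textit{starvation factor} of passenger $i$ on route $r$ is $\gamma_r(i)=d_i(n)/S_iD$, and that of the route is $\gamma_r=\max_i\gamma_r(i)$. For given $\aop$ and sensitivities, the \textit{SIR-starvation factor} is
\[
\gamma(n)=\sup_p\ \min_{r\text{ SIR-feasible for }p}\gamma_r,
\]
where $p$ ranges over the single dropoff instances with $n$ passengers, in arbitrary metric spaces, that have an SIR-feasible route.
\end{definition}

Both the upper and the lower bound are expressed through the products
\[
P_1=1,\qquad P_j=\prod_{k=2}^{j}\Big(1-\frac{z_k}{2}\Big)^{-1}.
\]
We start with the main theorem, which is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
On every SIR-feasible single dropoff route $r$,
\begin{equation}\label{eq:upper}
\gamma_r(i)\le 2\,\frac{P_n}{P_i}-1,\qquad 1\le i\le n.
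\end{equation}
In particular:
\begin{enumerate}[(i)]
\item If $n$ is fixed and $\alpha_k/\aop\to\infty$ for all $k$, then $\gamma_r\to1$, uniformly over such routes.
\item If $\alpha_k\ge\aop$ for all $k$, then $\gamma_r(i)\le2\sqrt{n/i}-1$, and so $\gamma_r\le2\sqrt n-1$.
\item For all nonnegative sensitivities, $\gamma_r\le2^n-1$.
\end{enumerate}
\end{theorem}

Parts (i)--(iii) give Theorems~2--4 of GMT, whose bounds are $1$, $2\sqrt n$ and $2^n$, respectively. The next example shows that nothing is lost in~\eqref{eq:upper}.

\begin{example}\label{eg:line}
On the real line, put $D$ at $0$ and $S_j$ at $P_j$. Then $\delta_j=2(P_j-P_{j-1})=z_jP_j$, so the route $(S_1,\ldots,S_n,D)$ is SIR-feasible. Passenger $i$ rides a distance of $2P_n-P_i$. Thus~\eqref{eq:upper} holds with equality for all passengers at once.
\end{example}

This example gives no useful bound on $\gamma(n)$, because the vehicle could start at $S_n$ and collect everyone on its way to $D$. However, moving $S_1$ a short distance up a side street rules out every order except the bad one. The resulting bound is proved in Appendix~\ref{app:lower}.

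\begin{theorem}\label{thm:lower}
Let $n\ge2$, let all sensitivities be positive, and compute $z_j$ and $P_j$ with the labeling $\alpha_1\le\cdots\le\alpha_n$. Then
\begin{equation}\label{eq:lower}
\sum_{j=1}^n z_j\ \le\ 1+(2-z_n)(P_n-1)\ \le\ \gamma(n)\ \le\ 1+2(P_n-1).
\end{equation}
The lower bounds hold even if instances are restricted to the plane with the Manhattan metric.
\end{theorem}

Theorem~5 of GMT is the inequality $\gamma(n)\ge\sum_jz_j$ for positive sensitivities. It follows from~\eqref{eq:lower} under any labeling, since the increasing labeling maximizes each $z_j$. When the sensitivities are equal, \eqref{eq:lower} gives the following growth rates (Appendix~\ref{app:rates}).

\begin{corollary}\label{cor:rates}
If $\alpha_k=a\,\aop$ for all $k$, with $a>0$ fixed, then $\gamma(n)=\Theta(n^{1/(2a)})$. For $a=1$,
\[
\gamma(n)=\sqrt{\pi n}-1+O(n^{-1/2}).
\]
\end{corollary}

GMT describe their lower bound, which is logarithmic for $a=1$, as tight. It is the exact value for the instance they construct, but Corollary~\ref{cor:rates} shows that over general metric spaces it is their upper bound that has the right order.

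\section{Concluding Remarks}

With a common destination, SIR limits each detour to a fraction of the newcomer's direct distance, and hence to half that fraction of any closed tour through her pickup point and the destination. All three upper bounds of GMT follow from this fact.

Two restrictions remain. First, our detour bounds, like those of GMT, concern a single dropoff point. Second, the lower bound does not hold in every fixed metric space: on a half-line ending at $D$, for instance, there is always a route without detours. It would be interesting to know which road networks keep the best SIR-feasible route within a constant factor of every direct trip.

\appendix
\section{Proofs from Sections~\ref{sec:model} and~\ref{sec:single}}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

By~\eqref{eq:du}, budget balance says that $\sum_{i\le j}\DU_i(j)=W(j)$ for every $j$. If the scheme is also SIR, then
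\[
W(j)\le\sum_{i\le j}\DU_i(j-1)=W(j-1)+\aop S_jD_j.
\]

Conversely, assume~\eqref{eq:char}, and note that it holds with equality for $j=1$. Choose the shares so that $\DU_i(j)=W(i)-W(i-1)$ for all $j\ge i$; a share then stays fixed after dropoff, because $d_i(j)$ does. These disutilities telescope to $W(j)$, so the scheme is budget balanced. The disutility of passenger $i$ can change only at stage $i$, where by~\eqref{eq:char} it does not increase. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix $i$. For $j\ge i$, let $T_j=S_iD+d_i(j)$ be the length of the closed tour $(D,S_i,\ldots,S_j,D)$. This tour goes from $D$ to $S_j$ and back, so $T_j\ge2S_jD$ by the triangle inequality. For $j>i$, condition~\eqref{eq:single} gives
\[
T_j-T_{j-1}=\delta_j\le z_j\,S_jD\le\frac{z_j}{2}\,T_j,
\]
that is, $T_j/T_{j-1}\le(1-z_j/2)^{-1}$. Since $T_i=2S_iD$, multiplying these inequalities yields
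\[
\frac{1+\gamma_r(i)}{2}=\frac{T_n}{T_i}\le\prod_{j=i+1}^{n}\Big(1-\frac{z_j}{2}\Big)^{-1}=\frac{P_n}{P_i},
\]
which is~\eqref{eq:upper}.

In case (i), each factor tends to $1$, and $\gamma_r\ge1$ always. In case (ii), $z_j\le1/j$, so $(1-z_j/2)^2\ge1-z_j\ge(j-1)/j$, and the product is at most $\sqrt{n/i}$. In case (iii), each factor is at most $2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here passengers are labeled by sensitivity. In any pickup order, the first $j-1$ passengers have total sensitivity at least $\alpha_1+\cdots+\alpha_{j-1}$, so the coefficient in~\eqref{eq:single} at position $j$ is at most $z_j$. Theorem~\ref{thm:upper} thus gives the last inequality of~\eqref{eq:lower}. The first holds because
\[
(2-z_n)(P_n-1)\ge(2-z_2)(P_n-1)=\frac{2}{P_2}\sum_{j=2}^n(P_j-P_{j-1})=\sum_{j=2}^nz_j\frac{P_j}{P_2}\ge\sum_{j=2}^nz_j.
\]

For the middle inequality, fix $h>z_n/(2-z_n)$. In the Manhattan plane, put
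\[
D=(0,0),\qquad S_1=(1,h),\qquad S_j=(P_j,0)\quad(2\le j\le n).
\]
Let $\rho(m,k)=(S_mS_k+S_kD-S_mD)/S_kD$. On an SIR-feasible route, $S_k$ can immediately follow $S_m$ as the $j$-th pickup only if $\rho(m,k)\le z_j$. For $1\le m<k\le n$, the coordinates give
\begin{equation}\label{eq:rho}
\rho(k,1)=\frac{2h}{1+h}>z_n,
\qquad
\rho(m,k)=2\Big(1-\frac{P_m}{P_k}\Big)\ge z_{m+1},
\end{equation}
with equality on the right exactly when $k=m+1$. In particular, $(S_1,\ldots,S_n,D)$ is SIR-feasible.

Now take any SIR-feasible route. By the left part of~\eqref{eq:rho}, $S_1$ is not the last pickup. By the right part, the position $j$ of its successor satisfies $z_j\ge z_2$. The sensitivities are positive, so the $z_j$ are strictly decreasing; hence $j=2$ and $S_1$ comes first. If the route begins with $S_1,\ldots,S_m$, where $m<n$, then the next pickup $S_k$ has $k>m$ and $\rho(m,k)\le z_{m+1}$, which forces $k=m+1$.

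So $(S_1,\ldots,S_n,D)$ is the only SIR-feasible route. On it, passenger $1$ rides a distance of $h+2P_n-1$, while $S_1D=1+h$. Therefore
\[
\gamma(n)\ge1+\frac{2}{1+h}(P_n-1).
\]
As $h$ decreases to $z_n/(2-z_n)$, the coefficient $2/(1+h)$ tends to $2-z_n$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

By~\eqref{eq:lower}, $P_n\le\gamma(n)\le2P_n$. Since $z_j=1/(1+a(j-1))$,
\[
\log P_n=\sum_{j=2}^n\Big(\frac{z_j}{2}+O(z_j^2)\Big)=\frac{\log n}{2a}+O(1),
\]
where the last constant depends on $a$. This proves the first claim. For $a=1$, Stirling's formula gives
\[
2P_n=\prod_{j=1}^n\frac{2j}{2j-1}=\frac{4^n}{\binom{2n}{n}}=\sqrt{\pi n}\,\big(1+O(1/n)\big),
\]
and~\eqref{eq:lower} places $\gamma(n)$ within $(P_n-1)/n=O(n^{-1/2})$ of $2P_n-1$. \qed

\end{document}
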